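# AdaGrad Avoids Saddle Points from Generic Accumulators: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods compute their step-sizes from the gradients they have seen, so different runs use different step-sizes. Antonakopoulos, Mertikopoulos, Piliouras and Wang (ICML 2022) state that AdaGrad, in its scalar, diagonal and full-matrix forms, nevertheless avoids strict saddle points from almost every initialization. We give a one-page proof of this statement for every $C^2$ objective, where an initialization consists of the starting point *and* the initial gradient accumulator. The proof treats the three forms together and uses no stable manifold theorem.

The original formulation fixes the accumulator at $\delta_0^2I$ and varies only the starting point. **We do not prove that formulation, because it is false.** We construct a smooth function on the plane, with arbitrarily small $C^3$ norm, on which each form converges to a strict saddle from an open set of starting points, for every $\delta_0$ in a prescribed countable set. For the scalar form this is sharp: if the gradient is $L$-Lipschitz, at most countably many $\delta_0\ge L$ fail.

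## 1 Introduction

Many optimizers in machine learning descend from the AdaGrad method of Duchi et al. [5] and McMahan & Streeter [10]. The method keeps a running sum of squared gradients, the *accumulator*, and uses its inverse square root as a preconditioner. On non-convex problems, the usual guarantees show that the gradient becomes small [18], which does not distinguish minimizers from saddle points. Theorem 2 of Antonakopoulos et al. [1] addresses this by asserting that almost no initialization leads to a strict saddle.

A run of AdaGrad is initialized by two objects, a point and an accumulator. This raises the following question:

*Which part of the initialization must be generic for AdaGrad to avoid saddle points?*

We show that a generic pair suffices, by a short argument that needs only $f\in C^2$ (Theorem 1). We also show that a generic starting point alone does not suffice, even under all the hypotheses of [1] (Theorem 2). What we prove is therefore a corrected form of their theorem. Section 3.5 states the difference precisely, along with one question that we leave open.

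**Related work.** Saddle avoidance for gradient descent with a constant step-size is due to Lee et al. [8, 9]. The countable covering argument for non-isolated saddles, which we reuse, is due to Panageas & Piliouras [13]. Step-size schedules fixed in advance are treated in [12, 14, 16]. Among these works, Schaeffer & McCalla [16] append the step-size to the state, as we do with the accumulator. For stochastic adaptive methods, Staib et al. [17] and Barakat et al. [2] obtain escape and avoidance results, which rely on noise.

The work closest to ours in method is that of Muşat & Boumal [11], who prove avoidance for a line-search method with almost every initial step-size. They remove step-size restrictions by asking only that preimages of null sets be null (see also [4, 15]), and we follow them in this. They also point out that analyses of preset schedules do not cover step-sizes that depend on the starting point. We know of no earlier avoidance argument for deterministic AdaGrad other than [1], and of no earlier counterexample.

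**Comparison of techniques.** The argument of [1] stabilizes the three preconditioners separately. It then constructs a time-dependent stable manifold through a contraction on a space of sequences. Two observations make this construction unnecessary.

- The pair (point, accumulator) evolves under a single map. The accumulator's increment is quadratic in the gradient, so at a critical point this map linearizes to preconditioned gradient descent.
- To show that few orbits stay near a saddle, it is enough to compare two of them. This is the classical cone estimate behind the Hadamard–Perron theorem [7, §6.2], and we prove the case we need in a few lines.

## 2 Setup and preliminaries

### 2.1 Setup

Throughout, $f:\mathbb R^d\to\mathbb R$ is of class $C^2$. A point $x^*$ is a *strict saddle* if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ has a negative eigenvalue. Strict saddles may be degenerate or non-isolated. We assume neither a lower bound on $f$ nor, unless stated, a global Lipschitz constant for $\nabla f$.

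### 2.2 Algorithm and problem

Each variant is specified by a space of matrices $\mathbb V$ and a quadratic map $P:\mathbb R^d\to\mathbb V$:

| Variant | $\mathbb V$ | $P(g)$ |
|---|---|---|
| AdaNorm | multiples of $I$ | $(g^\top g)\,I$ |
| AdaDiag | diagonal matrices | $\operatorname{diag}(gg^\top)$ |
| AdaFull | symmetric matrices | $gg^\top$ |

Let $\mathcal G$ be the open cone of positive definite matrices in $\mathbb V$. From an initialization $(x_0,G_{-1})\in\mathbb R^d\times\mathcal G$, the method runs
$$g_t=\nabla f(x_t),\qquad G_t=G_{t-1}+P(g_t),\qquad x_{t+1}=x_t-G_t^{-1/2}g_t. \tag{AdaGrad}$$
The choice $G_{-1}=\delta_0^2I$ gives the three algorithms of [1]. The states $(x_t,G_{t-1})$ form an orbit of the map
$$F(x,G)=\Big(x-\big(G+P(\nabla f(x))\big)^{-1/2}\nabla f(x),\;\;G+P(\nabla f(x))\Big).$$

As in [1, Appendix E], avoidance refers to convergence of the iterates. The set of interest is
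$$W=\{(x_0,G_{-1}):\ x_t\text{ converges to a strict saddle}\}.$$
We call $G_{-1}$ *good* if $\{x_0:(x_0,G_{-1})\in W\}$ is Lebesgue null, and we call $\delta_0$ good if $\delta_0^2I$ is good.

### 2.3 Technical preliminaries

**Matrices.** In each variant, direct inspection gives
$$0\preccurlyeq P(g)\preccurlyeq\|g\|^2I,\qquad g^\top G^{-1}g\le\operatorname{tr}\big(G^{-1}P(g)\big)\quad\text{for }G\in\mathcal G. \tag{1}$$
The map $G\mapsto G^{-1/2}=\frac2\pi\int_0^\infty(G+s^2I)^{-1}ds$ is smooth on positive definite matrices, so $F$ is $C^1$. Its derivative has norm at most $1/(2\delta^3)$ when $G\succcurlyeq\delta^2I$, and equals $E\mapsto-E/(2\delta^3)$ at $G=\delta^2I$.

**Descent.** If $\|\nabla^2f\|\le M$ on the segment $[x_t,x_{t+1}]$, Taylor's formula gives
$$g_t^\top G_t^{-1/2}g_t\le f(x_t)-f(x_{t+1})+\tfrac M2\,g_t^\top G_t^{-1}g_t. \tag{2}$$

**Measure.** We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure. On a $k$-dimensional affine space it is a multiple of Lebesgue measure. A Lipschitz map increases it by at most a constant factor.

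## 3 Analysis and results

The proof that $W$ is null has three steps:

- Along a bounded trajectory, the accumulator converges.
- The orbits trapped near a strict saddle form a null set.
- Preimages of null sets under $F$ are null.

### 3.1 Stabilization of the preconditioner

The first step follows the standard analysis of AdaGrad [1, 18]. The log-determinant inequality of Hazan et al. [6] lets us handle all variants at once.

**Proposition 1.** *If $(x_t)$ is bounded, then $G_t$ converges to an element of $\mathcal G$.*

*Proof.* Let $M$ bound $|f|$ and $\|\nabla^2f\|$ on a ball containing the iterates, and put $b_T=\|G_{-1}\|+\sum_{t=0}^T\|g_t\|^2$. By (1), $G_t\preccurlyeq b_TI$ for $t\le T$. Summing (2) gives
$$\frac{b_T-\|G_{-1}\|}{\sqrt{b_T}}\le\sum_{t=0}^Tg_t^\top G_t^{-1/2}g_t\le2M+\frac M2\sum_{t=0}^Tg_t^\top G_t^{-1}g_t. \tag{3}$$
The eigenvalues of $G_t^{-1}G_{t-1}$ are positive, so (1) and the inequality $1-\lambda\le-\log\lambda$ give
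$$g_t^\top G_t^{-1}g_t\le\operatorname{tr}(I-G_t^{-1}G_{t-1})\le\log\det G_t-\log\det G_{t-1}.$$
The right side of (3) is thus at most a constant plus $\frac{Md}2\log b_T$. Hence $b_T$ is bounded. It follows that $\sum_tP(g_t)$ converges, and $\lim G_t\succcurlyeq G_{-1}\succ0$. ∎

### 3.2 Local structure of the AdaGrad dynamics

Let $m=d+\dim\mathbb V$. For a set $B$ of states, let
$$K(B)=\{\omega:\ F^t(\omega)\in B\text{ for all }t\ge0\}.$$

**Proposition 2.** *Let $x^*$ be a strict saddle and let $G\in\mathcal G$. Then $(x^*,G)$ has an open neighborhood $B$ with $\mathcal H^{m-1}(K(B))<\infty$. In particular, $K(B)$ is null.*

*Proof.* Put $H=\nabla^2f(x^*)$. Since $\nabla f(x^*)=0$ and $DP(0)=0$, the derivative $A=DF(x^*,G)$ is
$$A(\xi,E)=(\xi-G^{-1/2}H\xi,\;E).$$
It is self-adjoint for the inner product $\langle(\xi,E),(\xi',E')\rangle=\xi^\top G^{1/2}\xi'+\operatorname{tr}(EE')$, whose norm we denote by $|\cdot|$. For $w=(\xi,E)$ we have $\langle Aw,w\rangle=|w|^2-\xi^\top H\xi$, so $A$ has an eigenvalue greater than $1$.

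Let $\mathcal E^+\ne\{0\}$ be the sum of the eigenspaces whose eigenvalues have modulus greater than $1$. Let $\mathcal E^-$ be the sum of the others, and write $w=w^++w^-$ accordingly. For some $\kappa>0$,
$$|Aw^+|\ge(1+2\kappa)|w^+|,\qquad|Aw^-|\le|w^-|.$$
Choose an open ball $B$ around $(x^*,G)$ on which $F-A$ is $\kappa$-Lipschitz for the norm $\max(|w^+|,|w^-|)$.

Suppose that two points of $B$ differ by $w$, with $|w^+|\ge|w^-|$. Then the difference $\tilde w$ of their images satisfies
$$|\tilde w^+|\ge(1+\kappa)|w^+|\ge|\tilde w^-|.$$
If both points lie in $K(B)$, this estimate can be iterated forever. Since $B$ is bounded, it forces $w=0$. Thus the difference of any two points of $K(B)$ satisfies
$$|w^+|\le|w^-|. \tag{4}$$
So $K(B)$ is the graph of a Lipschitz function on a bounded subset of $\mathcal E^-$, and $\dim\mathcal E^-\le m-1$. ∎

### 3.3 AdaGrad avoids saddle points

**Proposition 3.** *The preimage under $F$ of a null set is null.*

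*Proof.* Write $F=F_2\circ F_1$, where
$$F_1(x,G)=\big(x,\;G+P(\nabla f(x))\big),\qquad F_2(x,G)=\big(x-G^{-1/2}\nabla f(x),\;G\big).$$
Both Jacobians are block triangular, with determinants $1$ and $\det(I-G^{-1/2}\nabla^2f(x))$ respectively. Fix $x$ and restrict the second determinant to a ray $\{sG:s>0\}$. It becomes a polynomial in $s^{-1/2}$ with constant term $1$, so it has finitely many zeros. By polar coordinates and Fubini's theorem, the determinant vanishes only on a closed null set of states.

By the inverse function theorem, the remaining states are covered by countably many open sets on which $F_2$ has a Lipschitz inverse. For $F_1$, such sets cover all states. Hence each map pulls null sets back to null sets. ∎

**Theorem 1.** *For every $f\in C^2(\mathbb R^d)$, each of AdaNorm, AdaDiag and AdaFull avoids strict saddles from almost every initialization $(x_0,G_{-1})\in\mathbb R^d\times\mathcal G$. That is, $W$ is null.*

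*Proof.* By Lindelöf's lemma, countably many of the neighborhoods from Proposition 2, say $B_1,B_2,\dots$, cover $\{\text{strict saddles}\}\times\mathcal G$. If $x_t$ converges to a strict saddle, then by Proposition 1 the state $(x_t,G_{t-1})$ converges to a point of some $B_j$. It therefore lies in $K(B_j)$ for large $t$. Consequently
$$W\subseteq\bigcup_{j\ge1}\bigcup_{t\ge0}F^{-t}\big(K(B_j)\big), \tag{5}$$
and this set is null by Propositions 2 and 3. ∎

The same argument has the following consequences for a fixed accumulator, proved in Appendix A.

**Corollary 1.**

1. *For each variant, almost every $G_{-1}\in\mathcal G$ is good. For AdaNorm, this means that almost every $\delta_0>0$ is good.*
2. *If $\nabla f$ is $L$-Lipschitz, then all but countably many $\delta_0\ge L$ are good for AdaNorm.*
3. *Suppose that $\nabla f$ is $L$-Lipschitz. Fix any variant and any $\delta_0\ge L$, and let $G_{-1}=\delta_0^2I$. Then every strict saddle has a neighborhood $V$ such that the trajectory of almost every $x_0\in V$ leaves $V$.*

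### 3.4 A generic starting point is not enough

Write $\|f\|_{C^3}$ for the largest supremum norm of the partial derivatives of $f$ of orders $0$ through $3$.

**Theorem 2.** *Let $D\subset(0,\infty)$ be countable and let $\varepsilon>0$. There is $f\in C^\infty(\mathbb R^2)$ with $\|f\|_{C^3}\le\varepsilon$ and the following property. For each variant and each $\delta_0\in D$, the method with $G_{-1}=\delta_0^2I$ converges to a nondegenerate strict saddle from a nonempty open set of starting points. If $D$ is finite, $f$ can be taken to have compact support.*

The proof is in Appendix B, and its idea is as follows. The trajectories start horizontally and follow a very long, shallow slope that gradually turns vertical. A point that starts slightly ahead is given a slightly larger first gradient. This enlarges its accumulator and shortens its later steps. The path is so long that a tiny change in the first gradient cancels the head start exactly. All the trajectories then reach the same vertical line, which is the stable axis of a saddle.

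### 3.5 Comparison with related results

**The hypotheses of [1].** That paper assumes that $f$ is bounded below with an $L$-Lipschitz gradient. Its appendices also use a Lipschitz Hessian, bounded derivatives and bounded trajectories. It requires $\delta_0\ge L$, with $\delta_0$ large enough that the maps
$$\varphi_S(x)=x-\big(S+P(\nabla f(x))\big)^{-1/2}\nabla f(x),\qquad S\succcurlyeq\delta_0^2I,$$
are local diffeomorphisms.

For $D=\{\delta_0\}$ and small $\varepsilon$, the compactly supported function of Theorem 2 meets all of these conditions. The last one holds because, by Section 2.3, $\|D\varphi_S-I\|\le C(\varepsilon/\delta_0+\varepsilon^3/\delta_0^3)$ for an absolute constant $C$. Taking $D$ to be the positive rationals shows, moreover, that "sufficiently large $\delta_0$" does not suffice for functions on $\mathbb R^2$ with finite $C^3$ norm, even if the threshold may depend on $f$.

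**Where the argument of [1] fails.** Its Section 3.3 and Remark 5 take the preconditioners generated by one trajectory and treat them as a preset schedule. The resulting stable manifold is null, but it depends on the starting point, and an uncountable union of null sets need not be null. Likewise, its Proposition 3 holds $S$ constant, although $S$ depends on $x_0$. In our example every $\varphi_S$ is a diffeomorphism, yet for a certain $N$ the map $x_0\mapsto x_N$ sends an open set into a line.

**What is recovered.** For AdaNorm, the conclusion of [1] holds for every $\delta_0\ge L$ outside a countable set, and Theorem 2 shows that such an exception is necessary. For AdaDiag and AdaFull, it holds after almost every perturbation of $\delta_0^2I$ within $\mathcal G$, however small.

One could also read [1] as claiming only that *some* $\delta_0\ge L$ is good. Corollary 1 proves this for AdaNorm. For the two matrix variants with $d\ge2$, the multiples of $I$ form a null subset of $\mathcal G$, and we neither prove nor refute that weaker claim.

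## 4 Concluding remarks

Once the accumulator is counted as part of the initialization, saddle avoidance for AdaGrad follows from a descent estimate, a comparison of two orbits and a Jacobian computation. No global smoothness constant or step-size restriction is needed. Some genericity in the accumulator is necessary, because the method's memory can bring an open set of trajectories onto a stable manifold. It remains open whether almost every multiple of the identity is good for AdaDiag and AdaFull.

## A Proof of Corollary 1

**Part 1** follows from Theorem 1 and Fubini's theorem.

**Part 2.** Here $m=d+1$. The open set $\Omega=\{(x,G):G\succ L^2I\}$ is mapped into itself by $F_1$ and $F_2$, and their Jacobians do not vanish on it. So every $F^t$ is a local diffeomorphism on $\Omega$. By (5) and Proposition 2, $W\cap\Omega$ is covered by countably many Borel sets of finite $\mathcal H^d$ measure. Each of these meets at most countably many of the disjoint hyperplanes $\mathbb R^d\times\{\delta_0^2I\}$ in a set of positive $\mathcal H^d$ measure. All other $\delta_0>L$ are good.

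**Part 3.** Let $B$ be the neighborhood of $(x^*,\delta_0^2I)$ from Proposition 2. Suppose that a trajectory stays in a neighborhood $V$ of $x^*$. Since $LG_t^{-1}\preccurlyeq G_t^{-1/2}$, inequality (2) and the first inequality in (3) give
$$\frac{b_T-\delta_0^2}{\sqrt{b_T}}\le2\Big(\sup_Vf-\inf_Vf\Big)\quad\text{for all }T.$$
Also $\|G_T-\delta_0^2I\|\le b_T-\delta_0^2$. If $V$ is small enough, it follows that $(x_0,\delta_0^2I)\in K(B)$.

The map $A$ leaves the matrix component unchanged, so $\mathcal E^+$ contains a vector $(\xi,0)$ with $\xi\ne0$. By (4), the Borel set $\{x_0:(x_0,\delta_0^2I)\in K(B)\}$ meets each line parallel to $\xi$ at most once. It is therefore null. ∎

## B Proof of Theorem 2

We prescribe slowly decaying gradients and then interpolate a function through them. This device is familiar from worst-case examples such as those of Cartis et al. [3].

It suffices to construct a compactly supported $f$ for one variant and one value $\delta=\delta_0$. Indeed, a trajectory that converges to a strict saddle stays in the support of $f$. We can therefore translate the countably many examples so that their supports are disjoint and form a locally finite family, and then add them.

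Write points of $\mathbb R^2$ as $x=(u,z)$, and let $e_1=(1,0)$. We choose a large integer $n$, and then an integer $N\ge n$ that is large in terms of $n$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\delta$. Put
$$\rho=n^{-1/3},\qquad a_t=(n+t)^{-2/3},\qquad\Lambda=\sum_{t=1}^{N-1}a_t.$$
Then $a_t\le\rho^2$ and $\sum_{t\ge0}a_t^2=O(\rho)$, while $\Lambda\to\infty$ as $N\to\infty$.

**Step 1: The negative gradients.** For $0\le t\le N$, define
$$v_t=a_t\Big(1-\frac tN,\;\frac tN\Big)\quad(t\ne1),\qquad v_1=a_1\Big(1-\frac1N,\;\lambda\Big),$$
where $\lambda$ is chosen so that
$$\sum_{t=1}^{N-1}v_tv_t^\top\ \text{ is diagonal}. \tag{B.1}$$
The terms with $t\ge2$ contribute at most $N^{-1}\sum_{t=1}^Nt^{-1/3}=O(N^{-1/3})$ to the off-diagonal entry. Hence $\lambda\to0$ as $N\to\infty$, and we may assume $|\lambda|\le1/n$. Using also $1/N\le2/(n+t)$, we obtain
$$v_t=O(a_t),\qquad v_{t+1}-v_t=O\Big(\frac{a_t}{n+t}\Big)=O(\rho a_t^2). \tag{B.2}$$

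**Step 2: Cancelling the head start.** For $\tau\in[a_0/2,2a_0]$, replace $v_0=a_0e_1$ by $\tau e_1$. The resulting accumulators and displacements are
$$G_t(\tau)=\delta^2I+\tau^2P(e_1)+\sum_{s=1}^tP(v_s),\qquad X_t(\tau)=\frac{\tau e_1}{\sqrt{\delta^2+\tau^2}}+\sum_{s=1}^{t-1}G_s(\tau)^{-1/2}v_s,$$
for $0\le t<N$ and $1\le t\le N$ respectively. Let $U(\tau)=e_1^\top X_N(\tau)$ be the total horizontal displacement.

We have $G_t(\tau)=\delta^2I+O(\rho)$. By Section 2.3,
$$\frac d{d\tau}G_t(\tau)^{-1/2}=-\frac\tau{\delta^3}\big(P(e_1)+O(\rho)\big),\qquad\frac{d^2}{d\tau^2}G_t(\tau)^{-1/2}=O(1).$$
In all three variants $e_1^\top P(e_1)=e_1^\top$, so
$$U'(\tau)=O(1)-\frac\tau{\delta^3}\Big(\sum_{t=1}^{N-1}a_t\Big(1-\frac tN\Big)+O(\rho\Lambda)\Big),\qquad U''(\tau)=O(1+\Lambda).$$
Both $a_t$ and $1-t/N$ are decreasing, and the latter has mean $1/2$ over $1\le t\le N-1$. By Chebyshev's sum inequality, the displayed sum is at least $\Lambda/2$. For $n$ large and then $N$ large, we conclude that
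$$U'\le-\frac{a_0\Lambda}{8\delta^3}\quad\text{on }[a_0/2,2a_0].$$

For large $N$, the equation
$$u+U(\tau(u))=U(a_0) \tag{B.3}$$
therefore defines a smooth function $\tau:[-1,1]\to(a_0/2,2a_0)$ with $\tau(0)=a_0$. Its derivatives $\tau'=-1/U'$ and $\tau''=-U''/(U')^3$ tend to $0$ uniformly as $N\to\infty$. Hence
$$k(u):=\int_0^u\big(a_0-\tau(s)\big)\,ds\ \longrightarrow\ 0\quad\text{in }C^3([-1,1])\text{ as }N\to\infty. \tag{B.4}$$

**Step 3: Interpolation.** The reference trajectory is $p_0=0$ and $p_t=X_t(a_0)$ for $1\le t\le N$. Define
$$x^*=(u^*,z^*)=p_N+(0,1/\rho),\qquad\mu=\rho a_N,$$
and the local models
$$\ell_t(x)=-v_t^\top x\quad(t<N),\qquad\ell_N(x)=\frac\mu2\big[(z-z^*)^2-(u-u^*)^2\big].$$
Then $\nabla\ell_t(p_t)=-v_t$ for every $t\le N$.

We glue these models in the coordinates $y_1=2u+z$ and $y_2=u+2z$, which have two useful properties.

First, both coordinates increase along the reference trajectory. Indeed, $y_i(v_t)\ge a_t/2$ and $p_{t+1}-p_t=v_t/\delta+O(\rho a_t)$. For large $n$, the numbers $s_{i,t}=y_i(p_t)$ thus satisfy
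$$0<s_{i,t+1}-s_{i,t}=\Theta(a_t).$$

Second, every model is a function of $y_1$ plus a function of $y_2$. This is clear for $t<N$. For the last model, with $y_i^*=y_i(x^*)$, we have
$$\ell_N=\frac\mu6\big[(y_2-y_2^*)^2-(y_1-y_1^*)^2\big].$$
So $h_{i,t}=\partial\ell_t/\partial y_i$ depends only on $y_i$. It is constant for $t<N$, and affine with slope $\pm\mu/3$ for $t=N$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Define a smooth function $h_i$ by $h_i=h_{i,0}$ on $(-\infty,0]$, by $h_i=h_{i,N}$ on $[s_{i,N},\infty)$, and by
$$h_i(s)=h_{i,t}(s)+\theta\Big(\frac{s-s_{i,t}}{s_{i,t+1}-s_{i,t}}\Big)\big(h_{i,t+1}(s)-h_{i,t}(s)\big)\quad\text{on }[s_{i,t},s_{i,t+1}].$$
On $[s_{i,t},s_{i,t+1}]$, the affine function $h_{i,t+1}-h_{i,t}$ has size $O(\rho a_t^2)$ and slope $O(\rho a_t)$, by (B.2) and the choice of $\mu$. On that interval, therefore,
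$$h_i=O(a_t),\qquad h_i'=O(\rho a_t),\qquad h_i''=O(\rho).$$
On $[s_{i,N},y_i^*+2]$, which has length $O(1/\rho)$, we have $h_i=O(a_N)$. Consequently
$$\int_{-2}^{y_i^*+2}|h_i|=O\Big(a_0+\sum_ta_t^2+a_N/\rho\Big)=O(\rho).$$

It follows that the smooth, compactly supported function
$$f_0=\Big(\sum_{i=1}^2\int_0^{y_i}h_i(s)\,ds\Big)\prod_{i=1}^2\theta(y_i+2)\,\theta(y_i^*+2-y_i)$$
satisfies $\|f_0\|_{C^3}=O(\rho)$. By construction, $\nabla f_0=\nabla\ell_t$ on an open set $V_t$, where:

- $V_0=\{x:|y_i(x)|<s_{i,1}/3\text{ for }i=1,2\}$;
- $V_t$ is a small neighborhood of $p_t$, for $0<t<N$;
- $V_N$ is a thin convex neighborhood of the segment $[p_N,x^*]$.

We take $V_1,\dots,V_N$ disjoint from $V_0$.

Since $p_1=a_0e_1/\sqrt{\delta^2+a_0^2}$, the set $V_0$ does not depend on $N$ and lies in $\{|u|<1\}$. Choose a smooth function $\chi$, independent of $N$, that is supported in $V_0$ and equals $1$ near $0$. Set
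$$f(x)=f_0(x)+\chi(x)k(u).$$
By (B.4), $\|f\|_{C^3}\le\varepsilon$ for $n$ large and then $N$ large. We may also assume $\mu<\delta$. Near the origin, $\nabla f(u,z)=-\tau(u)e_1$. On $V_t$ with $t\ge1$, we still have $\nabla f=\nabla\ell_t$. In particular, $x^*$ is a critical point with Hessian $\operatorname{diag}(-\mu,\mu)$.

**Step 4: The trajectories.** Let $x_0=(u_0,z_0)$ lie in a small neighborhood of the origin. By continuity, $x_0+X_t(\tau(u_0))\in V_t$ for $1\le t\le N$. By induction, the method started at $(x_0,\delta^2I)$ sees the negative gradients $\tau(u_0)e_1,v_1,\dots,v_{N-1}$, and
$$x_t=x_0+X_t(\tau(u_0))\quad\text{for }1\le t\le N.$$
By (B.3), the first coordinate of $x_N$ is exactly $U(a_0)=u^*$. By (B.1), $G_{N-1}$ is diagonal in all three variants.

Now suppose that $t\ge N$, that $x_t=(u^*,z_t)\in V_N$, and that $G_{t-1}$ is diagonal. Then $g_t=(0,\mu(z_t-z^*))$, so $G_t$ is diagonal and the first coordinate does not move. With $\gamma_t=[(G_t)_{22}]^{-1/2}$,
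$$z_{t+1}-z^*=(1-\mu\gamma_t)(z_t-z^*),\qquad0<\mu\gamma_t\le\mu/\delta<1.$$
Thus $x_{t+1}\in[x_t,x^*]\subset V_N$, and the same description holds for all $t\ge N$.

Finally, $\nabla f$ is bounded, so $(G_t)_{22}$ grows at most linearly and $\sum_t\gamma_t=\infty$. Hence $z_t\to z^*$. Every starting point in a neighborhood of the origin therefore leads to the strict saddle $x^*$. ∎
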